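# Tractable and Undecidable Entailment Problems in Separation Logic with Data Terms in Inductive Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entailment between quantifier-free symbolic heaps is known to be in PTime when the predicates are defined by loc-deterministic P-rules of bounded width. The data in such rules are variables and constants. We ask what happens when they may be terms, such as $u+v$ or $h(u,v)$. We assume that the rules of the antecedent put no constraint on data, that the rules of the consequent are deterministic, and that the latter contain no data disequation. For affine terms over the rationals, and for terms over free function symbols, we decide entailment in time $N^{O(k^2)}$, where $N$ is the input size and $k$ is the maximal arity of the predicates. The problem thus stays in PTime for bounded arity, with no bound on the size of records. For affine terms and unbounded arity it is PSpace-complete. It is decidable over every effective equationally Noetherian algebra, which covers polynomials and concatenation of words. Dropping any one of the three assumptions makes it undecidable, already for affine terms and arity at most 3.

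## 1. Introduction

Separation Logic (SL) [22] describes heaps by points-to atoms $x\mapsto(t_1,\dots,t_r)$, a connective $*$ that splits the heap, and predicates defined by inductive rules. Verifiers based on it must decide entailments between symbolic heaps, that is, conjunctions of such atoms with equations and disequations. For progressing, connected and established rules the problem is decidable [14] and 2-ExpTime-complete [7, 16]. Polynomial procedures exist for lists [5] and for some compositional predicates [4]. Procedures that reason about data have been designed for restricted, mostly linear, shapes [3, 10, 17]. For general rules, a successor relation and its complement already cause undecidability [8].

Echenim and Peltier [9] isolated a tractable class that admits mutually recursive user-defined predicates. Their *P-rules* allocate exactly one parameter. They prove that entailment is in PTime if predicates and records have bounded arity, distinct rules do not overlap (*determinism*), and no rule contains a disequation between data. Such rules are called *loc-deterministic*.

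A P-rule can copy and compare data, but it cannot compute with them. We ask what becomes of this theorem when a rule may use a term wherever it now uses a data variable or constant. Here are four examples. Each predicate also has a base rule with right-hand side $x\mapsto()$.

$$
\begin{aligned}
\mathtt{bal}(x,u)&\Leftarrow x\mapsto(v,\,u+v,\,z)*\mathtt{bal}(z,u+v)\\
\mathtt{chain}(x,u)&\Leftarrow x\mapsto(v,\,h(u,v),\,z)*\mathtt{chain}(z,h(u,v))\\
\mathtt{dp}(x,u)&\Leftarrow x\mapsto(u,y,z)*\mathtt{dp}(y,u-1)*\mathtt{dp}(z,u-1)\\
\mathtt{rk}(x,w)&\Leftarrow x\mapsto(w-1,y,z)*\mathtt{rk}(y,w-1)*\mathtt{rk}(z,w-1)\\
\mathtt{rk}(x,w)&\Leftarrow x\mapsto(w-2,y,z)*\mathtt{rk}(y,w-2)*\mathtt{rk}(z,w-2)
\end{aligned}
$$

They describe a list with running totals, a hash chain, a tree labelled by levels, and a tree whose ranks drop by one or two along each edge. The rules of $\mathtt{rk}$ are deterministic only because $w-1\ne w-2$, so the choice of a rule depends on computed values. The entailment $\mathtt{dp}(x,u)\vdash\mathtt{rk}(x,u+2)$ is valid. However, unfolding it yields the sequents $\mathtt{dp}(z,u-j)\vdash\mathtt{rk}(z,u-j+1)$ for all $j\ge1$, and these never repeat up to renaming. The termination argument of [9] is therefore not available.

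We show that the theorem survives. Suppose that the rules of the antecedent put no constraint on data, and that those of the consequent are deterministic and contain no data disequation. Then:

- For affine terms over $\mathbb Q$, and for free function symbols, entailment is in PTime when the arity of the predicates is bounded (Theorem 5.5). Even without terms this extends [9], since records may be arbitrarily long and the antecedent need not be deterministic.
- Entailment is decidable over every effective equationally Noetherian algebra (Theorem 5.6).
- For affine terms and unbounded arity it is PSpace-complete (Theorem 5.7). This also closes the gap in [9] between PSpace-hardness and exponential time.
- For affine terms and bounded arity, equations between additive measures of the atoms, such as lengths, sizes and sums, can also be checked in polynomial time (Theorem 5.8).

Each of the three assumptions is needed for decidability (Proposition 3.1). To our knowledge, no polynomial procedure was known for user-defined predicates with such terms.

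The main idea is a dimension argument. A deterministic consequent chooses among at most $b$ pairwise inconsistent systems of equations, and it fails if none holds. Whenever this choice separates the tuples of a solution set, it cuts the set into at most $b$ pieces of smaller dimension and discards the rest. Hence the $d$-tuples on which the consequent never fails fall into at most $(b+1)^d$ classes of equal behaviour. Separation can then be checked on the finite graph of these classes.

The closest work on the data side comes from program analysis. Affine and Herbrand equalities can be verified in polynomial time when guards are ignored [15, 19, 21], but not at all in the presence of equality guards [19, 21]. With disequality guards, disjunctions of equalities can still be checked, by Noetherian arguments [11, 20, 21]. Our case distinctions can be simulated by such guards, so the decidability of safety in Section 4.4 is essentially known. The new point there is the bound on the number of classes. We compute the classes by partition refinement, in the style of [18].

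Section 2 defines the logic and Section 3 gives the lower bounds. Section 4 describes the decision procedure, Section 5 proves its properties, and Section 6 concludes.

## 2. Definitions

### 2.1 Syntax

There are two sorts, locations and data. Location terms are variables. Data terms are built from variables and the symbols of a *data algebra* $A$. Our main algebras are:

- $\mathbf Q$: the rationals, with rational constants, addition, and multiplication by rational constants. Numbers are written in binary.
- $\mathbf H$: the ground terms over free function symbols, with infinitely many constants.

A *system* is a finite conjunction of data equations. The algebra $A$ is *(equationally) Noetherian* if no $A^d$ contains an infinite strictly decreasing chain of solution sets of systems. It is *effective* if its elements are denoted by an enumerable set of ground terms and satisfiability of quantifier-free formulas is decidable.

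An *atom* is a points-to atom $x\mapsto\vec t$ or a predicate atom $p(x,\vec t)$. The location $x$ is its *root*. A *symbolic heap* is a formula $\phi\wedge\xi$, where $\phi$ is a separating conjunction of atoms and $\xi$ is a conjunction of equations and disequations.

**Definition 2.1.** A *rule* has the form
$$p(x_1,\dots,x_n)\Leftarrow x_1\mapsto(t_1,\dots,t_r)*q_1(z_1,\vec u_1)*\dots*q_m(z_m,\vec u_m)\wedge\xi ,$$
where the $x_i$ are distinct variables. All other variables are *existential*. We require that:

1. every existential variable is one of $t_1,\dots,t_r$;
2. $z_1,\dots,z_m$ are pairwise distinct and are exactly the existential location variables;
3. $\xi$ consists of data equations and of disequations $y\not\approx z_j$, where $y$ is a location variable other than $z_j$.

The rule is *unguarded* if $\xi$ contains no data equation.

A *sequent* $\phi\wedge\xi\vdash\psi\wedge\zeta$ comes with two finite sets of rules, $\mathfrak L$ for the antecedent and $\mathfrak R$ for the consequent. They may coincide. We write $N$ for the size of the sequent and its rules, and $k\geq1$ for the maximal arity of the predicates.

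### 2.2 Semantics

Locations range over a countably infinite set. A *cell* $\ell\mapsto\vec a$ consists of a location $\ell$, its *address*, and a tuple of values. A *heap* is a finite set of cells with distinct addresses, which are said to be *allocated*.

An *instance* of a rule gives its variables values that satisfy its constraint. It has a *head* (the left-hand side), a cell, and a list of *calls* (the predicate atoms on the right). A ground points-to atom counts as an instance without calls, and is its own head.

A *derivation* of a list of ground atoms is a finite forest of instances, with one tree headed by each atom. The children of an instance have its calls as heads, and no two cells have the same address. A store $\mathfrak s$ and a heap $\mathfrak h$ form a *model* of $\phi\wedge\xi$ if $\mathfrak s$ satisfies $\xi$ and $\mathfrak h$ is the set of cells of a derivation of $\mathfrak s(\phi)$. A sequent is *valid* if every model of the antecedent is a model of the consequent.

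**Definition 2.2.** A set of rules is *deterministic* if no two instances of distinct rules have the same head and the same cell. A sequent is *directed* if $\mathfrak L$ is unguarded and $\mathfrak R$ is deterministic.

By Condition 1, the head and the cell fix the values of all variables of a rule. So, for deterministic rules, a ground atom has at most one derivation whose cells belong to a given heap, as observed in [9]. By Condition 2, every location occurring in the derivation of an atom is an argument of that atom or an address of the derivation.

**Remark 2.3.** The loc-deterministic sequents of [9] are directed sequents over $\mathbf H$ or $\mathbf Q$ in which all terms are variables or constants. Several data sorts are merged by preceding each data field with a constant that names its sort. The requirement in [9] that a variable $y$ be unallocated is expressed by adding $y\mapsto()$ to both sides.

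We also use the $\mathbb Q$-vector space $\widehat{\mathbf Q}$ with basis $1,c_1,c_2,\dots$, where the $c_i$ are new constants. Rules that are deterministic over $\mathbf Q$ remain so over $\widehat{\mathbf Q}$, as one sees by projecting onto the coefficient of $1$.

We store terms as directed acyclic graphs. An *identity* is an equation that holds for all values of its variables. The following facts hold in $\mathbf Q$, $\widehat{\mathbf Q}$ and $\mathbf H$, by Gaussian elimination and unification.

- **(F1)** Identities are recognised in polynomial time, and so are solvable systems. A solvable system has a most general solution $\sigma$, computable in polynomial time, which introduces no new free constant. The system implies an equation iff $\sigma$ turns it into an identity.
- **(F2)** Finitely many non-identities can be falsified simultaneously. In $\widehat{\mathbf Q}$ and $\mathbf H$ it suffices to give the variables distinct new constants as values.
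- **(F3)** A strictly decreasing chain of nonempty solution sets in dimension $d$ has at most $d+1$ members, since each step eliminates a variable.

## 3. Lower Bounds

We first show that the restrictions above cannot simply be dropped. The reductions adapt those of [19, 21] (items 1 and 2) and [13] (item 3).

**Proposition 3.1.** *Over $\mathbf Q$ and over $\mathbf H$, validity is undecidable for $k\le3$ if the definition of directed sequents is relaxed in any one of the following ways:*

1. *rules of $\mathfrak R$ may contain a disequation between existential data variables;*
2. *rules of $\mathfrak L$ may contain data equations;*
3. *$\mathfrak R$ need not be deterministic.*

*Moreover, validity of directed sequents with $k\le 3$ is undecidable over the effective algebra $(\mathbb Z,+,\max)$ with integer constants.*

*Proof.* Take an instance $(g_i,g'_i)_i$ of Post's correspondence problem over $\{a,b\}$. For a word $g$, let $g(t)$ be the result of applying its letters successively to $t$. In $\mathbf H$ the letters are unary symbols and $\epsilon$ is a constant. In $\mathbf Q$ we put $a(t)=2t$, $b(t)=2t+1$ and $\epsilon=1$. Distinct words $g$ give distinct values $g(\epsilon)$.

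(1) Use the following rules, with one pair of $L$-rules for each index $i$:
$$
\begin{aligned}
L(x,u,v)&\Leftarrow x\mapsto(i,z)*L(z,g_i(u),g'_i(v)), & L(x,u,v)&\Leftarrow x\mapsto(i,g_i(u),g'_i(v)),\\
R(x)&\Leftarrow x\mapsto(w,z)*R(z), & R(x)&\Leftarrow x\mapsto(w,u,v)\wedge u\not\approx v.
\end{aligned}
$$
Then $L(x,\epsilon,\epsilon)\vdash R(x)$ is valid iff the instance has no solution.

For the last assertion, replace the last rule by two copies, with the incompatible constraints $\max(u,v+1)\approx u$ and $\max(v,u+1)\approx v$.

(2) Add $g_i(u)\approx g_i'(v)$ to the base rules of $L$. Then $L(x,\epsilon,\epsilon)\vdash x\mapsto()$ is valid iff the instance has no solution.

(3) Let $K$ bound the lengths of the words. In $\mathbf H$, read $t+j$ as $j$ applications of a unary symbol. Take the rules $L(x,n)\Leftarrow x\mapsto(i,z)*L(z,n+K)$ and $L(x,n)\Leftarrow x\mapsto(n)$.

A nondeterministic finite automaton can read a sequence of indices, guess a position in each of the two concatenations (extended by an end marker), and check that the two positions carry different symbols. On reading $i$, it outputs the number of letters of $g_i$ before the first position minus the number of letters of $g'_i$ before the second. The outputs sum to $0$ iff the positions coincide. We also let the initial state $q_0$, which no transition enters, be final.

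A transition from $q$ to $q'$ that reads $i$ and outputs $\delta$ gives the rule
$$R_q(x,m)\Leftarrow x\mapsto(i,z)*R_{q'}(z,m+K+\delta).$$
A final state $q$ gives $R_q(x,m)\Leftarrow x\mapsto(m)$. Then $L(x,0)\vdash R_{q_0}(x,0)$ is valid iff the instance has no solution. ∎

The next bound is from [9]. We include a short variant of the proof.

**Proposition 3.2.** *For unbounded $k$, validity is PSpace-hard, even if both sets of rules are deterministic and use no function symbol and no constraint.*

*Proof.* Consider a deterministic Turing machine working on $n$ tape cells, with input $\vec w$. For each position $i$, symbol $b$ and move $\mu\in\{-1,0,1\}$ with $1\le i+\mu\le n$, take
$$L_i(x,\vec y)\Leftarrow x\mapsto(y_i,b,\mu,z)*L_{i+\mu}(z,\vec y[i:=b]).$$
Add a non-accepting state $\top$ without transitions. For each non-accepting $q$ and all $a,b,\mu$, take $R_q(x)\Leftarrow x\mapsto(a,b,\mu,z)*R_{q'}(z)$. Here $q'$ is the next state if the machine, reading $a$ in state $q$, writes $b$ and moves by $\mu$. Otherwise $q'=\top$. Give every predicate the base rule $x\mapsto()$. Then $L_1(x,\vec w)\vdash R_{q_0}(x)$ is invalid iff the machine accepts. ∎

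## 4. Decision Procedure

From now on, $\phi\wedge\xi\vdash\psi\wedge\zeta$ is a directed sequent. Let $X$ be the set of roots of $\phi$, let $\alpha_x$ be the atom of $\phi$ with root $x$, and let $Y$ be the set of the other location variables of the sequent.

### 4.1 Simplification

A predicate of $\mathfrak L$ is *productive* if it has a rule that calls only productive predicates (an inductive definition). We delete all rules that mention other predicates. Each productive predicate has a *rank*, the stage at which it is found productive, and a *default rule* that calls only predicates of smaller rank.

Since $\mathfrak L$ is unguarded, a default rule applies to any ground head if its existential locations are new. Hence every store that satisfies $\xi$ and gives distinct roots to the atoms of $\phi$ is part of a model, provided that the predicates of $\phi$ are productive.

**Lemma 4.1.** *We may assume that $\xi$ is satisfiable and has no location equation, that the atoms of $\phi$ have distinct roots and productive predicates, that $\zeta$ is empty, and that $\psi$ consists of predicate atoms with roots in $X$. The reduction is effective if $A$ is, and polynomial over $\mathbf Q$ and $\mathbf H$.*

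*Proof.* Eliminate the location equations of $\xi$ by substitution. If one of the other conditions on the antecedent fails, the sequent is valid. Otherwise, $\zeta$ holds in all models iff it follows from $\xi$ and the distinctness of the roots. We test this and delete $\zeta$.

Now consider the models in which the location variables have distinct values and all existential locations are new. They refute the sequent if some root of $\psi$ is not in $X$. If $\psi$ contains $x\mapsto\vec t$, they also refute it unless every rule for $\alpha_x$ has no call and produces a tuple that $\xi$ forces to equal $\vec t$, whatever the values of the existential variables.

If this test succeeds, then $\alpha_x$ and $x\mapsto\vec t$ are equivalent under $\xi$. Validity is unaffected if both are replaced by $\mathtt{cell}(x)$, with the single rule $\mathtt{cell}(x)\Leftarrow x\mapsto()$.

All tests are quantifier-free satisfiability problems. Over $\mathbf Q$ and $\mathbf H$ they are polynomial by (F1) and (F2). ∎

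Over these two algebras we can also remove the data variables of the sequent. This matters because their number is not bounded. Let $\sigma$ be a most general solution of the data equations of $\xi$. The *ground form* of the sequent is obtained by applying $\sigma$, replacing the remaining data variables by distinct new constants, and deleting the data constraints of $\xi$.

**Lemma 4.2.** *A sequent is valid over $\mathbf Q$ (resp. $\mathbf H$) iff its ground form is valid over $\widehat{\mathbf Q}$ (resp. $\mathbf H$).*

*Proof.* Fix an unfolding of $\phi$ into a predicate-free formula. Fix values of its location variables, and of those in $Y$, that satisfy the location constraints and give distinct addresses.

A derivation of $\psi$ uses one instance per cell, and its existential variables are fields of that cell. So the data valuations under which $\psi$ holds are described by a finite disjunction $\Phi$ of systems, which does not depend on the algebra. We show that both validities are equivalent to:

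$$\text{for every such choice, some disjunct of }\Phi\sigma\text{ consists of identities.}\tag{$\dagger$}$$

Clearly $(\dagger)$ is sufficient. If it fails, pick a non-identity in each disjunct. The disequations of $\xi\sigma$ also negate non-identities, because $\xi$ is satisfiable. By (F2), all these equations can be falsified together, which refutes the sequent. Giving new constants to the existential data variables refutes the ground form. ∎

### 4.2 Restricting Aliases

A variable of $Y$ may be equal to another variable or to an inner address of the heap. We show that at most $k$ variables need to be aliased at a time. For $Z\subseteq Y$, a *$Z$-model* is a model of the antecedent in which the value of each $y\in Y\setminus Z$ is unallocated and differs from the values of the other variables of the sequent.

**Lemma 4.3.** *If all $Z$-models with $|Z|\le k$ satisfy $\psi$, then the sequent is valid.*

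*Proof.* Take any model, given by an unfolding of $\phi$ and a valuation. Choose distinct new locations $\ell_y$ for $y\in Y$. For $Z\subseteq Y$, change the value of each $y\in Y\setminus Z$ to $\ell_y$. The addresses do not change, and all location constraints are disequations, so we obtain a $Z$-model $M_Z$. The given model is $M_Y$.

Let $\beta_1,\dots,\beta_n$ be the atoms of $\psi$, and let $Y_i$ be the set of variables of $Y$ in $\beta_i$. As $|Y_i|\le k$, the model $M_{Z\cap Y_i}$ satisfies $\psi$. Let $D_i(Z)$ be the tree of $\beta_i$ in its derivation. Every location in $D_i(Z)$ is allocated or is an argument of $\beta_i$. So no $\ell_y$ with $y\in Z\setminus Y_i$ occurs in it. Therefore $D_i(Z)$ is also a derivation of $\beta_i$ from cells of $M_Z$.

For an allocated location $\ell$, let $f(Z)$ be the number of indices $i$ such that $\ell$ is an address of $D_i(Z)$. If $|Z|\le k$, then $M_Z$ satisfies $\psi$. By determinism its derivation consists of the trees $D_i(Z)$, so $f(Z)=1$.

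Now $D_i(Z)$ depends only on $Z\cap Y_i$. Hence $f$ is a multilinear polynomial of degree at most $k$ in the indicator vector of $Z$. Such a polynomial is determined by its values on the sets of size at most $k$, so $f(Y)=1$. Thus the trees $D_i(Y)$ partition the heap of $M_Y$. ∎

We enumerate the sets $Z$ with $|Z|\le k$, and the ways, consistent with $\xi$, of identifying variables of $Z$ with one another or with variables of $X$. There are $N^{O(k)}$ choices. After the identification we may assume that the store is injective on the location variables, so we regard $X$ and $Y$ as sets of locations.

Let $O\subseteq Y$ be what remains of $Z$. We are left with a *basic problem*: does $\psi$ hold in every model of the antecedent that has these values for the location variables and allocates no location of $Y\setminus O$? The sequent is valid iff all basic problems have a positive answer.

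### 4.3 Configurations and Moves

Fix a basic problem and, if the sequent has data variables, a valuation of them that satisfies $\xi$. Locations outside $X\cup Y$ are called *anonymous*. We unfold both sides along one branch. The left side may allocate a location of $O$ some time before the right side enters it, so we keep the corresponding atom in reserve.

**Definition 4.4.** A *configuration* is a triple $c=(\alpha,\beta,\Pi)$. Here $\alpha$ is a ground atom of the left side and $\beta$ is a ground atom of the right side with the same root, called the root of $c$. The set $\Pi$ consists of ground atoms of the left side with distinct roots in $O$. The *initial* configurations are the triples $(\alpha_x,\beta,\emptyset)$, one for each atom $\beta$ of $\psi$, where $x$ is the root of $\beta$.

A *move* from $c$ is an instance $\mu$ of the left side with head $\alpha$, whose calls have distinct roots. Each of these roots must be

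- an anonymous location not occurring in $c$, which $\mu$ *creates*, or
- a location of $O$ that is not a root in $\Pi$, which $\mu$ *claims*.

Let $\Pi'$ be $\Pi$ together with the calls that have claimed roots. The move *succeeds* if:

1. $\mathfrak R$ has an instance with head $\beta$ and the cell of $\mu$;
2. the calls $\beta_j$ of this instance have distinct roots;
3. each $\beta_j$ has the same root as some $\alpha_j$ that is an atom of $\phi$, an element of $\Pi'$ or a call of $\mu$.

The *successors* are then the configurations $(\alpha_j,\beta_j,\Pi')$. Otherwise the move *fails*.

The instance in item 1 and the atoms $\alpha_j$ are unique. A created location is a field of the cell and is not an argument of $\beta$, so the right side must match it with an existential variable. Therefore:

$$\text{a location created by a successful move is the root of exactly one successor.}\tag{$\ddagger$}$$

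A configuration is *reachable* if a sequence of successor steps leads to it from an initial one. All these notions are invariant under renaming of anonymous locations.

The *default move* from $c$ applies the default rule, creates all roots of its calls, and gives a fixed value (0 in the affine case) to the existential data variables. If $\alpha$ is a points-to atom, it is the only move. Iterating default moves from $c$ gives the *default tree* of $c$.

To check separation, we count visits to $X\cup O$. Let $[\ell]\in\mathbb Z^{X\cup O}$ be the unit vector of $\ell$ if $\ell\in X\cup O$, and $0$ otherwise. For a move $\mu$ from a configuration $c$ with root $\ell$, put
$$\delta(c,\mu)=[\ell]-\sum_{o\text{ claimed by }\mu}[o].$$
Let $\Delta(c)$ be the sum of $\delta$ over the default tree of $c$. The procedure checks the following conditions.

- **(a)** Every move from a reachable configuration succeeds.
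- **(b)** The default tree of every reachable configuration is finite.
- **(c)** For every reachable $c$ and every move $\mu$ with successors $c_j$, we have $\Delta(c)=\delta(c,\mu)+\sum_j\Delta(c_j)$. Moreover, the values of $\Delta$ on the initial configurations sum to $\sum_{x\in X}[x]$.

### 4.4 Switch Systems

There are infinitely many configurations. To obtain a finite graph, we separate their data from their shape.

**Definition 4.5.** A *switch system* has finitely many *nodes*. Each node $s$ has a dimension $d_s\le d$ and finitely many *actions*. An action has input variables $\vec e$ and at most $b$ *cases*. A case consists of a system $G(\vec v,\vec e)$, its *guard*, and a list of *targets* $(s',\vec t(\vec v,\vec e))$. The guards of an action are pairwise inconsistent.

A *state* is a pair $(s,\vec v)$ with $\vec v\in A^{d_s}$. A *step* chooses an action and values for its inputs. It *fails* if no guard holds, and otherwise it leads to each target of the case that applies. A state is *safe* if no sequence of steps from it ends in a failure.

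Configurations form a switch system, as follows.

- A node is a configuration with its data erased, up to renaming of anonymous locations.
- The vector $\vec v$ lists the data arguments of the predicate atoms in the configuration, and the data variables of the sequent, if any.
- An action is a rule for $\alpha$ together with a choice of claims that respects its disequations. Its inputs are the existential data variables of that rule.
- The cases are the rules for $\beta$ that fit the length, the sorts and the locations of the cell, and that satisfy items 2 and 3 of Definition 4.4.
- In such a rule, we replace each existential variable by a corresponding field of the cell. The guard equates the data fields of the two cells and includes the equations of the rule. The targets are the successors.

The guards are pairwise inconsistent because $\mathfrak R$ is deterministic. Condition (a) says that the initial states are safe. A configuration contains at most $k+2$ atoms. So for a ground form we have $d\le k(k+2)$ and $b\le N$, and the switch system has size $N^{O(k^2)}$.

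**The splitting algorithm.** For each node $s$ we maintain a tree of nonempty solution sets, which initially has the single vertex $A^{d_s}$. A vertex is *live* until it is *split*. Splitting gives it a possibly empty set of children.

Let $C$ be a live vertex, $a$ an action of its node, and $\vec e$ a tuple of input values. The triple $(C,a,\vec e)$ is *stable* if the guard of one case holds on all of $C\times\{\vec e\}$ and, for each target $(s',\vec t)$ of this case, $\vec t(C,\vec e)$ is contained in a live vertex of $s'$. While there is an unstable triple, we split $C$ by one of two rules, omitting empty children.

- **(S1)** If no guard holds on all of $C\times\{\vec e\}$, the children are the sets $\{\vec v\in C\mid G(\vec v,\vec e)\}$, for the guards $G$ of $a$.
- **(S2)** Otherwise, take a target $(s',\vec t)$ of the applicable case such that $\vec t(C,\vec e)$ lies in no live vertex. Let $D$ be the deepest vertex of $s'$ that contains this image. Then $D$ has been split. The children of $C$ are the sets $\{\vec v\in C\mid\vec t(\vec v,\vec e)\in D'\}$, for the children $D'$ of $D$.

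The vertices that are live at the end are the *classes*.

**Example 4.6.** At a node that pairs $\mathtt{dp}(z,u)$ with $\mathtt{rk}(z,w)$, (S1) splits the plane into the lines $w=u+1$ and $w=u+2$. From either line, both targets lie on the first line. So these two lines are the classes.

## 5. Properties of the Decision Procedure

### 5.1 Soundness and Completeness

We show that a basic problem has a positive answer, for the fixed data valuation, iff (a), (b) and (c) hold. This subsection applies to any algebra.

An *exploration* is a finite forest of configurations with one tree for each initial configuration. Some vertices are *expanded*: they carry a move and have its successors as children (none if the move fails). The other vertices are leaves. No location may be created twice. An anonymous location occurring in a vertex has therefore been created at one of its proper ancestors.

An exploration is *coherent* if no location is claimed twice, and *complete* if all its vertices are expanded. Its *balance* is the sum of $\delta$ over its moves. Up to renaming, any sequence of moves from an initial configuration is a branch of a coherent exploration, because $\Pi$ records the earlier claims.

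**Lemma 5.1.** *Let $E$ be a coherent exploration whose expanded vertices have distinct roots. The basic problem has a model whose derivation contains the moves of $E$, and in which a location of $Y$ is allocated iff it is claimed in $E$. If this model satisfies $\psi$, then the right-hand atoms of $E$ form an initial part of the derivation of $\psi$.*

*Proof.* The atoms of $\phi$ and the calls of the moves of $E$ have pairwise distinct roots. Each move unfolds an atom of $\phi$ or a call made at an ancestor, and no two moves unfold the same atom. So the moves form an initial part of a derivation of $\phi$. Complete it by default rules and new anonymous locations. The last assertion follows from determinism, by induction on the depth. ∎

**Lemma 5.2.** *If the answer is positive, then (a), (b) and (c) hold, and the default trees of reachable configurations have height at most $(|X|+k+1)(N+1)$.*

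*Proof.* We first show that the vertices of a coherent exploration have distinct roots, by induction on the number of moves. If there is a move, undo a deepest one. The induction hypothesis shows that the expanded vertices have distinct roots. So Lemma 5.1 applies, and all vertices occur in one derivation of $\psi$. Their roots are therefore distinct.

(a) Let $\mu$ be a move from a reachable configuration $c$. Take an exploration whose moves form a single branch ending with $\mu$, and apply Lemma 5.1. The derivation of $\psi$ provides an instance that satisfies items 1 and 2 of Definition 4.4.

Let $\ell$ be the root of one of its calls, and suppose that $\ell\notin X$ and that $\mu$ does not create $\ell$. If $\ell\in Y$, then $\ell$ is allocated, hence claimed on the branch, hence a root in $\Pi'$. If $\ell$ is anonymous, it was created at a proper ancestor of $c$. By $(\ddagger)$ it is the root of a child of that ancestor, so the derivation of $\psi$ uses the address $\ell$ twice, which is impossible. Thus item 3 holds.

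(b) Extend a branch leading to $c$ by default moves. The exploration remains coherent, so it has at most $|X|+k$ vertices with a root in $X\cup O$. Every other successor of a default move has a created root and a left predicate of smaller rank. This gives the bound on the height.

(c) Let $E$ be complete and coherent. Then $E$ is the whole derivation of $\psi$ in the model of Lemma 5.1. So each $x\in X$ and each claimed location is the root of exactly one vertex, and no unclaimed location of $O$ is a root. Hence the balance of $E$ is $\sum_{x\in X}[x]$.

Applying this to the default trees of the initial configurations gives the second equation of (c). For the first, take a branch leading to $c$ and complete it by default trees, either directly or after playing $\mu$ at $c$. Both explorations are coherent, so their balances are equal. Their difference is $\Delta(c)-\delta(c,\mu)-\sum_j\Delta(c_j)$. ∎

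**Lemma 5.3.** *If (a), (b) and (c) hold, then the answer is positive. Moreover, every derivation of $\phi$ allowed by the basic problem consists of the moves of a complete coherent exploration.*

*Proof.* By (c) and induction, every complete exploration has balance $\sum_{x\in X}[x]$. By (a) and (b), a coherent exploration can be completed by default trees, and it stays coherent. In the completion, each $x\in X$ is then a root once, and each $o\in O$ is a root as often as it is claimed, that is, at most once. An anonymous location is a root only at a successor of the move that creates it. So the vertices of a coherent exploration have distinct roots.

Let $D$ be a derivation of $\phi$ that allocates no location of $Y\setminus O$. Start from the initial configurations, and repeatedly expand a leaf by the instance of $D$ at its root. The left atom of the leaf is the head of this instance, since it is an atom of $\phi$ or a call of an earlier move.

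The instance has not been used before, because roots are distinct. The roots of its calls are therefore distinct, are anonymous or in $O$, and have not been created or claimed before. So it is a move, it succeeds by (a), and the exploration remains coherent.

As $D$ is finite, we reach a complete exploration. Its right-hand instances form a derivation of $\psi$ from cells of $D$. By the balance and $(\ddagger)$, every location that is in $X$, claimed or created is the root of a vertex. By induction on the depth in $D$, every instance of $D$ is used. ∎

### 5.2 Termination and Complexity

The next lemma contains the dimension argument.

**Lemma 5.4.** *Consider the splitting algorithm on a switch system.*

1. *If it stops after $n$ splits, the classes contain exactly the safe states. Every unsafe state fails within $n$ steps, on inputs chosen by the algorithm. For a given class, action and input, the applicable case and the classes of the targets are the same for all states of the class.*
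2. *Over an effective Noetherian algebra, it can be executed and it stops.*
3. *Over $\widehat{\mathbf Q}$ and $\mathbf H$, it can be run with constants as inputs, in time polynomial in $(b+1)^d$ and the size of the system. The applicable case and the classes of the targets are then also independent of the input.*

*Proof.* In both (S1) and (S2), the children are at most $b$ pairwise disjoint solution sets, each strictly contained in $C$. For (S2), strictness holds because no child of $D$ contains the image. In particular, the live vertices of a tree are disjoint.

(1) Say that a state is *lost* at a split vertex if it belongs to that vertex but to none of its children. A state lost under (S1) fails at once. A state lost under (S2) has a target that was lost at $D$, which was split earlier. By induction, a state lost at the $j$-th split fails within $j$ steps.

Every state outside the classes is lost at some vertex. At the end all triples are stable, so no step from a class fails or leaves the union of the classes. The last assertion is the definition of stability.

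(2) Guards are pairwise inconsistent and live vertices are disjoint. So a triple is stable iff, for any two states of $C$, some case and some live vertices for its targets fit both states. The existence of an unstable $\vec e$ is therefore an existential sentence. We decide it and find a witness by enumeration. The trees are finitely branching and have no infinite branch, so by König's lemma only finitely many splits occur.

(3) By (F3) the trees have height at most $d$. Each therefore has at most $1+b+\dots+b^d\le(b+1)^d$ vertices, which bounds the number of splits.

Represent a vertex by the system that defines it within its parent. Under (S1) this is a guard with its inputs instantiated. Under (S2) it is the system of $D'$ composed with $\vec t(\cdot,\vec e)$. The maximal size of these systems, as directed acyclic graphs, thus grows only additively at each split. All emptiness and inclusion tests are polynomial by (F1).

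It remains to choose the inputs. We test only one tuple $\vec e$, made of distinct constants that occur neither in the switch system nor in the current trees. Suppose that $(C,a,\vec e)$ is stable, and let $\sigma$ be a most general solution of $C$. The equations that witness stability become identities under $\sigma$, and $\sigma$ does not mention $\vec e$. By (F2) they remain identities when $\vec e$ is replaced by variables. So the same case and the same live vertices witness stability for every input. ∎

We can now prove the main results.

**Theorem 5.5.** *Over $\mathbf Q$ and over $\mathbf H$, validity of directed sequents is decidable in time $N^{O(k^2)}$. In particular, it is in PTime when the arity of the predicates is bounded.*

*Proof.* By Lemmas 4.1–4.3, it suffices to solve $N^{O(k)}$ basic problems for the ground form. By Lemmas 5.2 and 5.3, this amounts to checking (a), (b) and (c). We build the switch system and compute its classes, in time $N^{O(k^2)}$ by Lemma 5.4. Condition (a) holds iff every initial state lies in a class.

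Suppose that it does. Each class and action determine a list of target classes, which defines a finite graph. A class is reachable in this graph iff it contains a reachable state. The vector $\delta$ depends only on the node and the action, so the shape of the default tree and the value of $\Delta$ depend only on the class.

Hence (b) says that the default edges between reachable classes form no cycle. If so, we compute $\Delta$ bottom-up, with numbers whose length is polynomial in the size of the graph, and we check the equations of (c). ∎

**Theorem 5.6.** *Validity of directed sequents is decidable over every effective Noetherian algebra.*

*Proof.* Proceed as above without taking the ground form, so that the data variables of the sequent are coordinates of the states. The classes are computable by Lemma 5.4(2). Existential sentences decide whether some valuation satisfying $\xi$ puts an initial state outside the classes, and which tuples of initial classes can occur.

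They also decide which lists of target classes a given class and action produce for some input, and which list the default input produces. By Lemma 5.4(1), each such edge can be followed from every state of its class. So, for each possible tuple of initial classes, (b) and (c) are again conditions on a computable finite graph. ∎

Theorem 5.6 applies to polynomial terms over the real algebraic numbers, by the theorems of Hilbert and Tarski. It also applies to words over a finite alphabet with concatenation, since every set of word equations in finitely many variables is equivalent to a finite subset [1, 12], and the existential theory is decidable [6].

No primitive recursive bound holds for polynomials and unbounded arity. Indeed, the antecedent can run a polynomial automaton and store its output in the last cell of a list, where the consequent asks for $0$. Zeroness of such automata is Ackermann-hard [2]. For affine terms the situation is much better.

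**Theorem 5.7.** *Over $\mathbf Q$, with no bound on the arity, validity of directed sequents is PSpace-complete. The same holds for the loc-deterministic sequents of [9].*

*Proof.* Hardness is Proposition 3.2. For the upper bound, the obstacle is that numbers may become exponentially long, so we compute modulo a prime.

Consider the ground form. Call a prime $p$ *good* if it divides no denominator of the ground form or of the rules, and $\mathfrak R$ remains deterministic over $\mathbb F_p$. This is decidable in polynomial time. A linear system that is inconsistent over $\mathbb Q$ has a linear combination $0=m$, where $m$ is a nonzero integer and all coefficients have polynomial length. So all bad primes divide one nonzero integer of polynomial length.

A good prime and a map $\eta$ from the constants $c_i$ to $\mathbb F_p$ give an interpretation of the ground form over $\mathbb F_p$. We claim that the ground form is invalid over $\widehat{\mathbf Q}$ iff it is invalid over $\mathbb F_p$ for some good $p$ of polynomial length and some $\eta$.

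If it is valid over $\widehat{\mathbf Q}$, then $(\dagger)$ holds, and identities remain true modulo $p$. Conversely, suppose that a basic problem has a negative answer. Reduction modulo a good prime sends a successful step to a successful step with the same case, since the guard stays true and the guards stay pairwise inconsistent.

- *Suppose that (a) holds and (b) or (c) fails.* By Lemma 5.4(3), the violation can be reached and exhibited with all inputs equal to $0$. It therefore persists modulo every good prime.
- *Suppose that (a) fails.* By Lemma 5.4, some sequence of exponentially many steps, with constants as inputs, ends in a failure. Each of the at most $N$ guards of the last step contains an equation whose two sides differ by a nonzero element of $\widehat{\mathbf Q}$. These elements have coefficients of exponential length. Choose one nonzero coefficient in each. Only exponentially many primes divide their numerators, so some good prime $p>N$ of polynomial length divides none of them. Each element then vanishes for at most a fraction $1/p$ of the maps $\eta$. So some $\eta$ keeps them all nonzero, and the failure persists.

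This proves the claim. We now guess $p$, the values of $\eta$ on the constants of the ground form, and a basic problem. Over $\mathbb F_p$, a configuration takes polynomial space up to renaming, so we can guess a path to a violation of (a), (b) or (c). Default trees are traversed depth-first. If one exceeds the height bound of Lemma 5.2, the answer is negative. Otherwise the values of $\Delta$ have polynomial length. Savitch's theorem gives the upper bound, and Remark 2.3 gives the last assertion. ∎

### 5.3 Additive Measures

The length of a list or the sum of the keys in a tree is computed bottom-up, so it is not an argument of an unguarded rule. Such quantities can be added at no extra cost.

Work over $\mathbf Q$, and let each rule carry a data term over its variables, its *weight*. For a predicate atom $\gamma$, let $\|\gamma\|$ be the sum of the weights in its derivation. A *measured sequent* is a directed sequent with no points-to atom in the consequent, together with an equation
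$$\sum_\gamma a_\gamma\|\gamma\|\approx t.$$
Here $\gamma$ ranges over the predicate atoms of both sides, the $a_\gamma$ are rational, and $t$ is a data term. The measured sequent is valid if the sequent is valid and the equation holds for every model and derivation of the antecedent, taken with the unique derivation of the consequent. With weight 1 on every rule, for instance, one can state that lengths add up when two list segments are concatenated.

**Theorem 5.8.** *Validity of measured sequents is decidable in time $N^{O(k^2)}$.*

*Proof.* Give each atom its own copy of the rules, with the weights multiplied by $a_\gamma$. The equation then says that the total weight of the two derivations is $t$. First check the underlying sequent by Theorem 5.5, and assume that it is valid.

Lemma 4.2 extends by adding the equation to each disjunct of $\Phi$. Lemma 4.3 extends because the left weight does not depend on $Z$, and the weight of $D_i(Z)$ depends only on $Z\cap Y_i$. So it suffices to treat basic problems.

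Let $\omega(c,\mu)$ be the sum of the weights of the two instances involved in a move, and let $\Omega(c)$ be the sum of $\omega$ over the default tree of $c$. By Lemmas 5.1–5.3, complete coherent explorations correspond to pairs of derivations of the two sides. As in the proof of (c), the equation is valid iff the initial values of $\Omega$ sum to $t$ and
$$\Omega(c)=\omega(c,\mu)+\sum_j\Omega(c_j)$$
for every reachable $c$ and every move $\mu$ with successors $c_j$.

On each reachable class, $\Omega$ is an affine term in $\vec v$, which we compute bottom-up along the default edges. Its coefficients have length polynomial in the size of the graph of classes.

Now form a second switch system whose nodes are the reachable classes. Each action keeps only its applicable case, and its guard is replaced by the displayed equation. That equation holds on all reachable configurations iff the initial states are safe in this system, which Lemma 5.4 decides. ∎

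## 6. Conclusion

Determinism and the absence of data disequations were introduced in [9] to make entailment efficient. Once rules may compute on data, dropping either of them makes it undecidable. Together with unguarded rules in the antecedent, they give polynomial time for affine or constructor terms and bounded arity, and decidability over every effective Noetherian algebra.

Some questions remain open. For free function symbols and unbounded arity, our results place the problem only between PSpace and ExpTime. The polynomial bound does not cover terms that mix arithmetic with free symbols. Order constraints are not covered either. Proposition 3.1 excludes adding them to integer arithmetic without restriction, but it says nothing about an order with no operations.
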